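# Step-Sizes Alone Cannot Accelerate Small-Batch Stochastic Gradient Descent under Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient Descent (GD) on smooth convex functions can be accelerated by its step-sizes alone. We ask whether the same holds for Stochastic Gradient Descent (SGD) under interpolation, where the gradient noise vanishes at the solution. The answer is negative, already for two losses in the plane. We give one instance with condition number $\kappa$ on which every sequence of real step-sizes, with every order of the samples, needs $\Omega(\kappa\log(1/\epsilon))$ steps. Constant-step SGD is therefore optimal up to an absolute constant, even among rules that know the losses and all future samples. For nonnegative step-sizes, linear dependence on $\kappa$ persists for every fixed batch size below the sample size. Conversely, a predetermined schedule gains a fixed power of the effective batch size. Nonnegative step-sizes thus accelerate SGD polynomially exactly when the effective batch size grows polynomially with $\kappa$.

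## 1 Introduction

Overparameterized models are commonly trained by SGD until they fit every training sample. In this interpolation regime all sample losses share a minimizer. SGD with a constant step-size then reaches accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ steps, where $\kappa$ is the condition number [15, 16]. Adaptive rules such as the stochastic Polyak step [13] and stochastic line search [19] were designed for this regime, and their guarantees are also linear in $\kappa$.

This paper determines whether any choice of step-sizes can do better. For GD the answer is positive. The silver schedule, which mixes very long steps with short ones, needs only $O(\kappa^{\omega}\log(1/\epsilon))$ steps, where $\omega=\log_{1+\sqrt2}2\approx0.786$ [2, 3]. Whether such schedules extend to stochastic gradients is asked in [5]. Interpolation is a natural place to expect an extension, since there is no noise floor. To our knowledge the question was open there even for two samples.

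Our approach is geometric. We build losses whose gradients always point along directions of large curvature, together with a convex function $\Phi$ that can barely decrease along any gradient line. The length of a step then does not matter.

Earlier results on long steps with partial gradient information fall into two groups. The first assumes a bound on the gradient variance and studies predetermined schedules [5, 6, 10, 25]. There the noise need not vanish at the solution. The second treats quadratic problems with a common solution, and it points towards acceleration. For two subspaces, over-relaxed alternating projections replace $\kappa$ by $\sqrt\kappa$ [8, 17], as Chebyshev steps do for GD [23].

Known lower bounds do not decide the question. For $n$ samples, the oracle complexity is of order $n+\sqrt{n\kappa}$ up to logarithms [1, 21], so no oracle argument can give $\kappa$ when $n$ is fixed. For predetermined schedules one can take all losses equal and use the optimality of the silver exponent for GD, due to Ye and Liu and to Jeong and Hong (see [26, Section 2.1]). For convex losses this gives an error of order $T^{-1.2716}$ after $T$ steps, which leaves room for acceleration.

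**Our contributions** are as follows. First, we prove the tight lower bounds $\Omega(\kappa\log(1/\epsilon))$ and $\Omega(1/T)$ for single-sample SGD. They hold for all real step-sizes and all sample orders at once. Second, we determine when mini-batches remove the obstruction. With $b$ of the $n$ samples in each batch, put $B=bn/(n-b)$. For large $\kappa$, nonnegative step-sizes gain at most a factor of order $B$, and a predetermined schedule gains at least a factor of order $B^{1/35}$.

One consequence is that, among methods without momentum, GD can need polynomially fewer gradient evaluations than SGD with the best possible step-sizes.

**Organization.** Section 2 sets up the problem. Section 3 states the theorems. Section 4 works through an example, and Section 5 discusses implications and open cases. All proofs are in the appendices.

## 2 Problem Formulation

Subsection 2.1 defines the objective and Subsection 2.2 the updates. Subsection 2.3 gives our assumption and the known upper bounds.

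### 2.1 Finite-sum minimization

Given losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ with $n\ge2$, we minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x).$$
An *instance* consists of the losses and a starting point $x_0$.

### 2.2 One step of SGD

For $1\le b\le n$, a *$b$-run* is any sequence of the form
$$x_{t+1}=x_t-\eta_t\sum_{i=1}^n c_{t,i}\nabla f_i(x_t),\tag{1}$$
where $\eta_t\in\mathbb R$ and $c_t$ is a probability vector with at most $b$ nonzero entries. We place no restriction on how $\eta_t$ and $c_t$ are chosen. They may depend on the losses, on the minimizer, and on past and future samples.

In a $1$-run, each step is $x_{t+1}=x_t-\eta_t\nabla f_{i_t}(x_t)$. This covers independent sampling, reshuffling, and cyclic or greedy orders. It also covers predetermined and random schedules, Polyak steps, line searches, norm clipping, and negative step-sizes, which are known to help in other problems [18].

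By *uniform sampling* we mean that $c_t$ equals $1/b$ on a uniformly random set of $b$ indices, drawn independently at each step.

### 2.3 Assumptions and Notations

**Assumption 1** (Smooth convex interpolation). Each $f_i$ is convex and $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz. There is a point $x^*$ with $f_i(x^*)=\min f_i=0$ for all $i$. The average $f$ is $\mu$-strongly convex.

**Remark 1.** As in [15, 16], only the average is strongly convex. If a single loss were $\mu$-strongly convex, a $1$-run could ignore the others and apply the silver schedule to it.

The following bounds are standard [9, 15, 16]. Appendix A recalls the proof.

**Proposition 1.** Let Assumption 1 hold and use uniform sampling. With $\eta_t=1/L$,
$$E\|x_T-x^*\|^2\le\Big(1-\frac\mu L\Big)^T\|x_0-x^*\|^2,\qquad E\min_{t<T}f(x_t)\le\frac{L\|x_0-x^*\|^2}{2T}.$$
The second bound does not need $\mu>0$. If $f$ is $L_f$-smooth and $\mathcal L=L_f+2L(1/b-1/n)$, then $\eta_t=1/(2\mathcal L)$ gives the first bound with factor $1-\mu/(4\mathcal L)$ per step.

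**Notations.** We write $\kappa=L/\mu$, $R=\|x_0-x^*\|$ and $s_+=\max(s,0)$. The *effective batch size* is
$$B=\Big(\frac1b-\frac1n\Big)^{-1}.$$
Thus $b<B\le2b$ for $b\le n/2$, while $B=n(n-1)$ for $b=n-1$ and $B=\infty$ for $b=n$. We put $\rho=1+\sqrt2$ and $\omega=\log_\rho2$.

## 3 Main result

Subsection 3.1 shows that single-sample SGD cannot be accelerated. Subsection 3.2 shows how the answer depends on the batch size. In the lower bounds, $L>0$ and $R>0$ are arbitrary.

### 3.1 Single-sample SGD

The hard instance uses two losses on $\mathbb R^2$. Let $e(\psi)=(-\sin\psi,\cos\psi)$. For a small angle $\theta$ and $x=(y,z)$, define
$$\varphi_1(x)=\tfrac12\langle e(-\theta),x\rangle^2+\tfrac12\langle e(3\theta),x\rangle_+^2,\qquad \varphi_2(y,z)=\varphi_1(y,-z).\tag{2}$$
Each is a squared loss plus a squared hinge loss.

**Theorem 1** (No step-size rule accelerates SGD). For every $n\ge2$ and $\kappa\ge24$ there is an instance in $\mathbb R^2$ satisfying Assumption 1 on which every $1$-run obeys
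$$\|x_T-x^*\|\ge\Big(1-\frac{21}{\kappa}\Big)^TR\qquad\text{for all }T\ge0.$$
In particular, for $\kappa\ge42$, reaching distance $\epsilon R$ takes at least $\frac{\kappa}{42}\ln\frac1\epsilon$ steps.

**Remark 2.** The instance is fixed before the algorithm, and the bound holds on every sample path. By Proposition 1 it is tight in both $\kappa$ and $\epsilon$, up to an absolute constant. For any given horizon, the losses can be made infinitely differentiable at the price of a factor $1/2$ in the bound (Appendix B.3).

The proof is in Appendix B. Taking $\kappa$ proportional to the horizon gives the tight bound for convex losses.

**Corollary 1** (Convex losses). For every $n\ge2$ and $T\ge1$ there are convex $L$-smooth losses on $\mathbb R^2$ with a common minimizer, and a starting point, such that every $1$-run obeys
$$\min_{t\le T}f(x_t)\ge\frac{LR^2}{336\,T}.$$
On the sequence space $\ell^2$ there is a single such instance on which every $1$-run has $f(x_t)=\Omega\big(LR^2/(t\log^2t)\big)$ for all $t\ge2$.

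If the step-size is chosen before the sample is drawn, the obstruction already appears for linear constraints. When each loss is half the squared distance to a line or a half-plane, SGD is the randomized projection method of [12] with relaxation parameter $\eta_t$.

**Corollary 2** (Two equations and two inequalities). For every $\kappa\ge16$ there are two lines and two half-planes in $\mathbb R^2$, whose losses satisfy Assumption 1 with $L=1$, and a starting point with the following property. If each $i_t$ is uniform and independent of the past and of the real step-size $\eta_t$, then
$$E\|x_T-x^*\|\ge(1-14/\kappa)^TR\qquad\text{for all }T\ge0.$$

### 3.2 Effect of the batch size

For the losses (2), a batch containing both types can point straight at the minimizer. A construction in higher dimension rules this out for every batch that omits a sample.

**Theorem 2** (Lower bound for mini-batches). Let $1\le b<n$ and $\kappa\ge512B$. There is an instance satisfying Assumption 1 on which every $b$-run with nonnegative step-sizes obeys
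$$\|x_T-x^*\|\ge\Big(1-\frac{256B}{\kappa}\Big)^TR\qquad\text{for all }T\ge0.$$
If also $\kappa\ge16n$, there is an instance whose average $f$ is $(L/b)$-smooth, on which the same bound holds for all such runs whose nonzero weights equal $1/b$.

**Remark 3.** For fixed $n$, leaving out one sample per step already forces linear dependence on $\kappa$. The second claim is tight for all $b\le n/2$: when $f$ is $(L/b)$-smooth, Proposition 1 gives $O((\kappa/b)\log(1/\epsilon))$ steps with a constant step-size.

The proof is in Appendix C. Next we show that a large effective batch does allow acceleration, with no extra smoothness of the average.

Define the silver blocks [3] by letting $S_0$ be empty and
$$S_{k+1}=[\,S_k,\ 1+\rho^{k-1},\ S_k\,].$$

**Theorem 3** (Acceleration with large batches). Fix $1\le b\le n$, $L$, $\mu$ and $\epsilon\in(0,1/2]$. There are a predetermined positive schedule and a horizon
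$$T\le C\big(\kappa B^{-1/35}+\kappa^{\omega}\big)\ln\frac1\epsilon,$$
with $C$ an absolute constant, such that uniform sampling gives $E\|x_T-x^*\|^2\le\epsilon^2R^2$ on every instance satisfying Assumption 1. The schedule is either constant or a repetition of one block $S_k/L$.

The proof is in Appendix D.

**Remark 4.** For $\kappa\ge512B$, the worst-case number of steps lies between constant multiples of
$$\frac{\kappa}{B}\ln\frac1\epsilon\qquad\text{and}\qquad\frac{\kappa}{B^{1/35}}\ln\frac1\epsilon .$$
This holds both for predetermined nonnegative schedules and for arbitrary nonnegative rules. For $\kappa<512B$, Theorem 3 gives $O(\kappa^{34/35}\ln(1/\epsilon))$. Hence, as $\kappa\to\infty$, the complexity $\kappa^{1-\Omega(1)}\ln(1/\epsilon)$ is attainable with nonnegative step-sizes if and only if $B\ge\kappa^{\Omega(1)}$.

## 4 Numeric Example

The numbers below come from the closed forms in Appendix B. Take the losses (2) with $\sin2\theta=0.1$.

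**A long step followed by a short one.** Start at $x_0=(\cos\theta,\sin\theta)$. A step of size $100$ on $\varphi_1$ gives $x_1=-\cot(2\theta)\,e(\theta)$, which has norm about $9.95$. Without the hinge terms, a step of size $1$ on $\varphi_2$ would now land exactly on the minimizer.

The hinge tilts the return path. The step of size $1/(2\cos^22\theta)$ removes the overshoot, but it lands at distance $\cos4\theta/\cos2\theta\approx0.985$ from the minimizer. Almost all of the progress is lost.

**SGD against GD.** Start at $(1,0)$. One GD step of size $1/\sin^2\theta$ reaches the minimizer. From the same point, Lemma 3 shows that every $1$-run needs at least $46$ steps to halve the distance.

## 5 Discussion and Further Work

**Implication for step-size design.** Under Assumption 1, an adaptive scalar step-size for single-sample SGD can remove the need to know $L$, and it can help on particular instances. It cannot improve the worst-case complexity by more than a constant. Acceleration requires larger batches, more structure in the losses, or an operation outside (1), such as combining gradients from different steps.

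**Implication for the choice between SGD and GD.** With constant step-sizes, interpolation makes small batches computationally efficient [15]. With unrestricted step-sizes the comparison can reverse. On the instance of Theorem 1, silver GD uses $O(n\kappa^\omega\log(1/\epsilon))$ gradient evaluations, while every $1$-run uses $\Omega(\kappa\log(1/\epsilon))$. GD is polynomially cheaper once $\kappa\ge n^5$.

Three questions remain. We have not optimized the exponent $1/35$, and the exact power of $B$ in Remark 4 is open. Our lower bound covers negative step-sizes only for $b=1$. Finally, the lower bounds concern the iterates themselves and do not cover averages of iterates.

## Appendix A: Background and Lemmas

Throughout the appendices $x^*=0$. Multiplying all losses by a constant only rescales the step-sizes, so each proof may fix a convenient $L$. Our hard losses are positively homogeneous of degree two, so the lower bounds may also fix $R=1$.

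**Lemma 1** (Standard facts; see [7, Chapters 12 and 18]). Let $\phi$ be convex and $L$-smooth with $\phi(0)=\min\phi=0$.

(a) For all $x$, we have $\|\nabla\phi(x)\|^2\le2L\phi(x)$ and $\langle\nabla\phi(x),x\rangle\ge\phi(x)+\|\nabla\phi(x)\|^2/(2L)$.

(b) If $L=1$, then $\phi$ is the Moreau envelope of a closed proper convex function $h\ge0$ with $h(0)=0$. With $\hat x=x-\nabla\phi(x)$,
$$\nabla\phi(x)\in\partial h(\hat x),\qquad\phi(x)=h(\hat x)+\tfrac12\|\nabla\phi(x)\|^2.$$

**Lemma 2** (Batch variance). Let Assumption 1 hold, and let $f_I$ be the average loss over a uniformly random set $I$ of $b$ indices. Then
$$E\|\nabla f_I(x)-\nabla f(x)\|^2\le4Lf(x)/B.$$

*Proof.* For sampling without replacement, the left side equals
$$\frac{n-b}{b(n-1)}\cdot\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2.$$
The first factor is at most $2/B$. The second is at most $\frac1n\sum_i\|\nabla f_i(x)\|^2\le2Lf(x)$. ∎

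*Proof of Proposition 1.* Lemma 1(a) applied to $f_I$ gives
$$E\|x-\nabla f_I(x)/L\|^2\le\|x\|^2-2f(x)/L.$$
The first bound follows from $f(x)\ge\mu\|x\|^2/2$, and the second by telescoping.

For the last claim, Lemmas 1 and 2 give $E\|\nabla f_I(x)\|^2\le2\mathcal Lf(x)$. Hence
$$E\|x-\eta\nabla f_I(x)\|^2\le\|x\|^2-2\eta(1-\eta\mathcal L)f(x).$$
Take $\eta=1/(2\mathcal L)$. ∎

## Appendix B: Lower bound for single-sample SGD

We first analyze one step and then derive the statements of Subsection 3.1. A step tangent to a level set of a convex function cannot decrease that function. This fact is familiar from the growth of weight norms under scale-invariant losses [4]. The losses (2) satisfy an approximate version of it, uniformly in the step length.

### B.1 One step

Let $u(\psi)=(\cos\psi,\sin\psi)$, so that $u(\psi),e(\psi)$ form an orthonormal basis. For $0<\theta<\pi/8$ define
$$\Phi(x)=\max\{\langle u(\theta),x\rangle,\langle u(-\theta),x\rangle\},\qquad q=\frac{\cos4\theta}{\cos2\theta}\in(0,1).$$

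**Lemma 3** (One step in the plane). If $\Phi(x)>0$, then for $j\in\{1,2\}$ and every $\eta\in\mathbb R$,
$$\Phi\big(x-\eta\nabla\varphi_j(x)\big)\ge q\,\Phi(x).$$

*Proof.* The reflection $(y,z)\mapsto(y,-z)$ preserves $\Phi$ and exchanges the losses, so we may take $j=1$. Write $x^+$ for the new point. Put
$$A=\langle u(\theta),x\rangle,\quad U=\langle e(\theta),x\rangle,\quad c=\cos2\theta,\quad\tau=\tan2\theta.$$
Then $q=c(1-\tau^2)$. Rotating the basis by $\pm2\theta$ gives
$$A':=\langle u(-\theta),x\rangle=c(A-\tau U),$$
$$\langle e(-\theta),x\rangle=c(U+\tau A),\qquad\langle e(3\theta),x\rangle=c(U-\tau A).$$
In this notation $\Phi(x)=\max\{A,A'\}$.

*Case 1: $U\le\tau A$.* The hinge contributes nothing to the gradient. The step is therefore parallel to $e(-\theta)$ and leaves $A'$ unchanged, so $\Phi(x^+)\ge A'$. If $\Phi(x)=A'$, we are done. Otherwise $\Phi(x)=A$, and $A'\ge c(1-\tau^2)A=q\Phi(x)$.

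*Case 2: $U>\tau A$.* Now $A'<qA$. Since $\Phi(x)>0$, this forces $A>0$ and $\Phi(x)=A$. Near $x$ we have $\varphi_1=c^2(U^2+\tau^2A^2)$. With $s=2c^2\eta$, the new coordinates are
$$A^+=(1-s\tau^2)A,\qquad U^+=(1-s)U.$$
If $s\le1$, then $\Phi(x^+)\ge A^+\ge(1-\tau^2)A\ge qA$. If $s>1$, then $U>\tau A$ gives
$$\Phi(x^+)\ge c(A^+-\tau U^+)=c\big[(1-s\tau^2)A+(s-1)\tau U\big]\ge c(1-\tau^2)A=qA.\qquad∎$$

We also record a bound on $q$. If $p=\sin^2\theta\le1/8$, then $\theta<\pi/8$ and
$$q=\frac{1-8p+8p^2}{1-2p}=1-p\,\frac{6-8p}{1-2p}\ge1-7\sin^2\theta.\tag{3}$$

### B.2 Proofs of Theorem 1 and its corollaries

*Proof of Theorem 1.* Let $\sin^2\theta=3/\kappa\le1/8$. Take $\lceil n/2\rceil$ copies of $\varphi_1$ and $\lfloor n/2\rfloor$ copies of $\varphi_2$. Both losses are convex, $2$-smooth and nonnegative, and both vanish at $0$.

The squared-loss terms of $\varphi_1$ and $\varphi_2$ add up to $y^2\sin^2\theta+z^2\cos^2\theta$. Hence $\varphi_1+\varphi_2$ is $(2\sin^2\theta)$-strongly convex. Each type makes up at least a third of the samples, so $f$ is strongly convex with $\mu=\frac23\sin^2\theta=2/\kappa$. Assumption 1 thus holds with $L=2$.

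Start at $x_0=u(\theta)$, where $\Phi(x_0)=\|x_0\|=1$. Since $\|x\|\ge\Phi(x)$, Lemma 3 and (3) give
$$\|x_T\|\ge q^T\ge(1-21/\kappa)^T.$$
The step count follows from $1-s\ge e^{-2s}$ on $[0,1/2]$. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $\kappa=42T$. For $t\le T$, Bernoulli's inequality gives $\|x_t\|\ge R/2$. Therefore
$$f(x_t)\ge\frac{L}{2\kappa}\cdot\frac{R^2}4=\frac{LR^2}{336T}.$$

For the second claim, take the orthogonal direct sum of these instances for $T=2^k$, $k\ge1$. Give block $k$ the squared initial distance $R^2/(k(k+1))$; these add up to $R^2$. A $1$-run on the sum induces a $1$-run on each block. Block $k=\lceil\log_2t\rceil$ gives
$$f(x_t)\ge\frac{LR^2}{672\,t\,k(k+1)}.\qquad∎$$

*Proof of Corollary 2.* Let $\sin^2\theta=2/\kappa$, and use the four terms of $\varphi_1$ and $\varphi_2$ as separate losses. Each is half the squared distance to a line or a half-plane. Their average is strongly convex with $\mu=\frac12\sin^2\theta=1/\kappa$.

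The function $\Phi_+=\max(\Phi,0)$ is convex. Condition on the past and on $\eta_t$, and apply Jensen's inequality to the two terms of each $\varphi_j$:
$$E[\Phi_+(x_{t+1})\mid\text{past},\eta_t]\ge\frac12\sum_{j=1}^2\Phi_+\Big(x_t-\frac{\eta_t}2\nabla\varphi_j(x_t)\Big)\ge q\,\Phi_+(x_t).$$
The last step is Lemma 3 when $\Phi(x_t)>0$ and is trivial otherwise. Start at $u(\theta)$ and use (3). ∎

### B.3 Infinitely differentiable losses

Fix a horizon $T\ge1$ and put $\delta'=q^T/(4T)$ and $\delta=\delta'\sin4\theta$. Convolving $s_+$ with a smooth density supported in $[0,\delta]$ gives a smooth, nondecreasing, $1$-Lipschitz function $\chi$ with $(s-\delta)_+\le\chi(s)\le s_+$. Replace $\frac12s_+^2$ in (2) by $\int_0^s\chi$. Assumption 1 still holds with the same constants.

The new gradient of the first loss at $x$ equals $\nabla\varphi_1(\tilde x)$ for some $\tilde x$ with $\|\tilde x-x\|\le\delta'$. Indeed, moving along $u(-\theta)$ fixes $\langle e(-\theta),x\rangle$ and changes $\langle e(3\theta),x\rangle$ at rate $\sin4\theta$ in absolute value. The second loss is symmetric.

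Since $\Phi$ is $1$-Lipschitz, Lemma 3 at $\tilde x$ gives $\Phi(x_{t+1})\ge q\Phi(x_t)-2\delta'$ whenever $\Phi(x_t)>\delta'$. By induction, $\Phi(x_t)\ge q^t-2t\delta'\ge q^t/2$ for all $t\le T$.

## Appendix C: Lower bound for mini-batches

We define the losses, bound the direction of a batch in Lemma 4, analyze one step in Lemma 5, and then prove Theorem 2.

**The losses.** There are $m$ types of loss, and $\nu$ bounds the weight that a step puts on one type. For the first claim take $m=\min(n,2b)$ and $\nu=1$. For the second take $m=n$ and $\nu=1/b$. Put
$$B_m=\Big(\frac1b-\frac1m\Big)^{-1},\qquad g=\frac4{\sqrt\kappa},\qquad\gamma=g\sqrt{B_m}.$$
In both cases the hypotheses give
$$b\le B_m\le2B,\qquad g^2\le\frac1m,\qquad\gamma^2\le\frac{32B}\kappa\le\frac1{16}.$$

Work in $\mathbb R\times Z$, where $Z=\{z\in\mathbb R^m:\sum_jz_j=0\}$. Write $x=(y,z)$ and $r=\|z\|$. Let $v_j$ be the projection of the $j$th coordinate vector onto $Z$, and let $a_j=(-g,v_j)$. Then $\langle a_j,x\rangle=z_j-gy$. Define
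$$\mathcal K=\{(y,z):\|z\|\le2\gamma y\},\qquad\psi_j(x)=\tfrac12\langle a_j,x\rangle^2+\tfrac{7\nu}2\operatorname{dist}(x,\mathcal K)^2.$$
In this appendix, $\Phi(x)=y+\gamma r$.

The Gram matrix of the $v_j$ is singular, but its proper principal submatrices are strictly diagonally dominant. For least squares, diagonal dominance is known to tie SGD, though not GD, to directions of large curvature [14, 22]. We need only the following elementary statement of this kind.

**Lemma 4** (Direction of a batch). If $\alpha\in\mathbb R^m$ has at most $b$ nonzero entries and $(w_y,w_z)=\sum_j\alpha_ja_j$, then
$$|w_y|\le\gamma\|w_z\|,\qquad\|w_z\|\le\|\alpha\|.$$

*Proof.* We have $\|w_z\|^2=\|\alpha\|^2-(\sum_j\alpha_j)^2/m$, which gives the second bound. By Cauchy–Schwarz, $\|\alpha\|^2\ge(\sum_j\alpha_j)^2/b$. Hence $\|w_z\|^2\ge(\sum_j\alpha_j)^2/B_m=w_y^2/\gamma^2$. ∎

**Lemma 5** (One mini-batch step). Let $c\in\mathbb R^m$ be a probability vector with at most $b$ nonzero entries, each at most $\nu$. Let $\Phi(x)>0$ and $p=\sum_jc_j\nabla\psi_j(x)$. Then for all $\eta\ge0$,
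$$\Phi(x-\eta p)\ge(1-8\gamma^2)\Phi(x).$$

*Proof.* Let $\bar z=z/r$, or any unit vector of $Z$ if $r=0$. Since $y+2\gamma r>0$, the point $x$ is not in the polar cone of $\mathcal K$. The formula for the projection onto a circular cone then gives
$$p=w+k(-2\gamma,\bar z),\qquad k=\frac{7\nu\,(r-2\gamma y)_+}{1+4\gamma^2}\ge0,$$
where $w=\sum_j\alpha_ja_j$ and $\alpha_j=c_j(z_j-gy)$.

*Case 1: $r\le4\gamma y$.* The triangle inequality and Lemma 4 give
$$\Phi(x-\eta p)\ge y-\eta|w_y|+2\gamma\eta k+\gamma\big(\eta\|w_z\|-r-\eta k\big)\ge y-\gamma r.$$
Here $0\le y\le\Phi(x)$, so
$$y-\gamma r=\Phi(x)-2\gamma r\ge(1-8\gamma^2)\Phi(x).$$

*Case 2: $r>4\gamma y$.* Together with $\Phi(x)>0$, this gives $r>0$ and $\gamma|y|\le r/4$. For negative $y$ the latter follows from $|y|<\gamma r$. Since $g\sqrt b\le\gamma$,
$$\|w_z\|\le\|\alpha\|\le\nu\big(r+g\sqrt b\,|y|\big)\le\tfrac54\nu r.$$
Also $r-2\gamma y\ge r/2$ and $1+4\gamma^2\le5/4$, so $k\ge\frac{14}5\nu r$. As $\nabla\Phi(x)=(1,\gamma\bar z)$, Lemma 4 gives
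$$\langle\nabla\Phi(x),p\rangle=w_y+\gamma\langle\bar z,w_z\rangle-\gamma k\le\gamma\big(2\|w_z\|-k\big)\le0.$$
By convexity, $\Phi(x-\eta p)\ge\Phi(x)-\eta\langle\nabla\Phi(x),p\rangle\ge\Phi(x)$. ∎

*Proof of Theorem 2.* Distribute the $n$ samples as evenly as possible among the $m$ types. Each type makes up a fraction at least $1/(2m)$. Each $\psi_j$ is convex, nonnegative and zero at $0$. It is $8$-smooth, because $\|a_j\|^2=g^2+1-1/m\le1$. Moreover,
$$\frac1m\sum_j\langle a_j,x\rangle^2=g^2y^2+\frac{r^2}m\ge g^2\|x\|^2.\tag{4}$$
So $f$ is strongly convex with $\mu=g^2/2=8/\kappa$, and Assumption 1 holds with $L=8$. In the second claim $m=n$, and (4) shows that $f$ is smooth with constant $1/n+7/b\le L/b$.

Start at the unit vector proportional to $(1,\gamma\bar z)$, for any unit $\bar z\in Z$. We have $\Phi(x)\le\sqrt{1+\gamma^2}\,\|x\|$ for all $x$, with equality at $x_0$. The weights that each allowed step puts on the types satisfy the hypothesis of Lemma 5. Therefore
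$$\|x_T\|\ge(1-8\gamma^2)^T\ge(1-256B/\kappa)^T.\qquad∎$$

## Appendix D: Acceleration with large batches

We follow the recursive gluing of silver blocks [3, 11, 24], in the proximal form used in [20], and track the sampling error through the recursion. Lemma 6 treats one block, and Theorem 3 follows by repeating it.

Take $L=1$ and $\sigma=2/\sqrt B$. By Lemma 2, the gradient noise at $x$ has mean zero and second moment at most $\sigma^2f(x)$. Let $h$ and $\hat x=x-\nabla f(x)$ be given by Lemma 1(b) for $f$. Define
$$M_k(x)=\min_v\big\{\|x-v\|^2+2\rho^kh(v)\big\},\qquad\delta_k=2\sigma\big(25^k-\rho^{k/2}\big).$$
All expectations below are finite sums.

**Lemma 6** (One silver block with sampling noise). Suppose $2\sigma25^k\le1$, and put $P=\rho^k$. Let $x'$ be the result of running $S_k$ from $x$ with uniform sampling. Then for every $v$ with $h(v)<\infty$,
$$E\Big[\|x'-v\|^2+2(P-1)\big(h(\hat x')-h(v)\big)+(P^2-1)\|\nabla f(x')\|^2\Big]\le\|x-v\|^2+\delta_kM_k(x).\tag{5}$$

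*Proof.* For $k=0$ the two sides are equal. Assume (5) for $k$ and for all $x$ and $v$. We prove it for $k+1$.

Since $\nabla f(x')\in\partial h(\hat x')$,
$$\|x'-v\|^2\ge\|\hat x'-v\|^2+2\big(h(\hat x')-h(v)\big)+\|\nabla f(x')\|^2.$$
So (5) implies
$$E\Big[\|\hat x'-v\|^2+2P\big(h(\hat x')-h(v)\big)+P^2\|\nabla f(x')\|^2\Big]\le\|x-v\|^2+\delta_kM_k(x).\tag{6}$$

Now run $S_{k+1}$ from $x$. Let $a$ be the point after the first copy of $S_k$, $a'$ the point after the middle step, and $x'$ the final point. The middle step has size $\eta=1+D\le\sqrt2P$, where $D=P/\rho$. Write
$$G=\nabla f(a),\qquad H=\nabla f(x'),\qquad d=\hat x'-\hat a,\qquad\Delta=h(\hat a)-h(\hat x').$$
Then $a'=\hat a-DG-\zeta$, where $\zeta$ is $\eta$ times the gradient noise at $a$. Put
$$V=E\|\zeta\|^2,\qquad M=M_k(x),\qquad\delta=\delta_k\le1,\qquad s=\sigma\sqrt P\le1.$$
Whenever we apply (5) or (6) to the second copy of $S_k$, we condition on the history up to $a'$.

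**Step 1: size of the errors.** Apply (6) to the first copy, with $v$ attaining $M_k(x)$. This gives
$$E\big[2Ph(\hat a)+P^2\|G\|^2\big]\le2M.$$
Hence $Ef(a)\le M/P$ and $V\le\eta^2\sigma^2Ef(a)\le2s^2M$. It follows that
$$EM_k(a')\le E\big[\|a'-\hat a\|^2+2Ph(\hat a)\big]=E\big[D^2\|G\|^2+2Ph(\hat a)\big]+V\le4M.$$
Apply (6) to the second copy with $v=\hat a$:
$$E\big[\|d\|^2-2P\Delta+P^2\|H\|^2\big]\le D^2E\|G\|^2+V+4\delta M.\tag{7}$$
Since $\Delta\le h(\hat a)$, this yields $E\|d\|^2\le8M$. By Cauchy–Schwarz, $E\langle\zeta,d\rangle\le4sM$.

**Step 2: the final gradient.** Apply (6) to the second copy again, now with $v$ equal to the conditional mean of $\hat x'$. By Jensen's inequality, the term involving $h$ has nonnegative conditional mean. Also, $\|a'-v\|^2$ is at most the conditional mean of $\|a'-\hat x'\|^2=\|d+DG+\zeta\|^2$. Using $\langle G,d\rangle\le-\Delta$ and $E\langle\zeta,G\rangle=0$, we get
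$$P^2E\|H\|^2\le E\big[\|d\|^2-2D\Delta+D^2\|G\|^2\big]+V+8sM+4\delta M.$$
Averaging this with (7) gives
$$E\big[P^2\|H\|^2-(P-D)\Delta-D^2\|G\|^2\big]\le V+4sM+4\delta M.\tag{8}$$

**Step 3: joining the two copies.** Fix $v$. Since $G\in\partial h(\hat a)$ and $\eta(\eta-2)=D^2-1$, the middle step satisfies
$$E\|a'-v\|^2\le E\big[\|a-v\|^2-2\eta\big(h(\hat a)-h(v)\big)+(D^2-1)\|G\|^2\big]+V.$$
Add (5) for both copies and use $2P+D=\rho P$:
$$\begin{aligned}E\Big[&\|x'-v\|^2+2(\rho P-1)\big(h(\hat x')-h(v)\big)+(P^2-1)\|H\|^2\\&+2(P+D)\Delta+(P^2-D^2)\|G\|^2\Big]\le\|x-v\|^2+V+5\delta M.\end{aligned}\tag{9}$$
The identity $\rho^2=2\rho+1$ gives $\rho(P-D)=P+D$ and $2\rho D^2=P^2-D^2$. Add $2\rho$ times (8) to (9). The terms in $\Delta$ and $\|G\|^2$ cancel, and the coefficient of $\|H\|^2$ becomes $\rho^2P^2-1$. The left side is then that of (5) for $k+1$.

The total error is
$$(5+8\rho)\delta M+(1+2\rho)V+8\rho sM\le(25\delta+32s)M.$$
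Finally,
$$25\delta_k+32\sigma\rho^{k/2}=2\sigma25^{k+1}-18\sigma\rho^{k/2}\le\delta_{k+1},$$
and $M_k\le M_{k+1}$. This completes the induction. ∎

*Proof of Theorem 3.* Let $k\ge1$ be the largest integer with
$$\rho^k\le\kappa\qquad\text{and}\qquad16\cdot25^k\le\sqrt B.$$
If there is none, then $\kappa<\rho$ or $B<400^2$, and Proposition 1 with step-size $1$ proves the claim. Otherwise repeat the block $S_k$, which has $2^k-1$ steps. Here $P=\rho^k\ge2$ and $\delta_k\le1/4$.

Take $v=0$ in (5). Since $P^2-1\ge P-1$ and $2(P-1)\ge P$,
$$E\big[\|x'\|^2+Pf(x')\big]\le\|x\|^2+\tfrac14M_k(x).\tag{10}$$
Testing $v=0$ and $v=\hat x$ in the definition of $M_k$ gives
$$M_k(x)\le\min\{\|x\|^2,\,2Pf(x)\}.$$

Let $\Psi(x)=\|x\|^2+\frac P2f(x)$. From $\|x\|^2\le2\kappa f(x)$ and $P\le\kappa$,
$$\|x\|^2+Pf(x)\ge\Big(1+\frac P{5\kappa}\Big)\Psi(x).$$
By (10), the first block ends with $E\Psi\le\frac54R^2$, and each later block divides $E\Psi$ by at least $1+P/(5\kappa)$. So $O((\kappa/P)\ln(1/\epsilon))$ blocks suffice, and
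$$T=O\big(\kappa\,(2/\rho)^k\ln(1/\epsilon)\big).$$

By the maximality of $k$, either $\rho^{k+1}>\kappa$ or $625^k>B/400^2$. In the first case $(2/\rho)^k=O(\kappa^{\omega-1})$. In the second, $(2/\rho)^k=O(B^{-1/35})$, because $\ln(\rho/2)/\ln625>1/35$. ∎
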